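# Hermite polynomials have the heaviest far tails in Wiener chaos: Bentkus-type e-values for degenerate U-statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentkus-type asymptotic e-values avoid the "missing factor" when the test statistic has a Gaussian limit. The limit of a standardized degenerate U-statistic of order $m$ is instead an element of the $m$-th Wiener chaos, whose law has infinitely many unknown parameters. We identify the least favourable law at small significance levels. Let $h_m$ be the normalized Hermite polynomial and $Z$ a standard Gaussian. There is an absolute constant $C$ such that every real or Hilbert-valued $F$ in the $m$-th chaos with $\mathbb E\|F\|^2=1$ satisfies
$$\mathbb P(\|F\|\ge h_m(z))\le \mathbb P(|Z|\ge z)\qquad\text{for all } z\ge C\sqrt m,$$
with equality for $F=h_m(Z)$. Our $C$ is very large, but up to a factor of $10$ the bound holds for $z\ge9\sqrt m$. A restriction to levels exponentially small in $m$ is necessary. At the levels covered, we obtain optimally normalized e-values for self-normalized degenerate U-statistics. They are valid asymptotically under a moment condition, and in finite samples under sign symmetry. We also obtain the exact Gaussian level-$m$ inequality for small sets, and the best $L^p$–$L^2$ constant in every chaos for all real $p$ above an absolute threshold.

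## 1 Introduction

An e-value is a nonnegative statistic whose null expectation is at most one. For an asymptotic e-value, this is required only in the limit [15]. Such statistics allow the significance level to be chosen after seeing the data [8], and they give false discovery rate control under arbitrary dependence [32].

Martinez-Taboada, Chugg and Ramdas [21] showed that exponential asymptotic e-values waste a factor of order $\sqrt{\log(1/\delta)}$ at level $\delta$. They recovered it with statistics of the form
$$\frac{(T_n-\lambda)_+^\alpha}{\mathbb E(Y-\lambda)_+^\alpha},$$
where $Y$ is the null limit of $T_n$. Their near-optimality theory takes $Y$ to be Gaussian. They point out that another limit would need a new tail analysis, as well as a way to handle its unknown parameters [21, Appendix D.2].

We address both issues for the basic non-Gaussian limits of nonparametric statistics, those of degenerate U-statistics. At order $m$, these limits range over the whole $m$-th Wiener chaos [27]. The right normalizer is therefore a supremum over that chaos.

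**The missing factor.** Let $\phi$ and $G$ be the standard Gaussian density and survival function. Major [20] proved that every real $F$ of unit variance in the $m$-th chaos satisfies
$$\mathbb P(|F|\ge t)\le C_m\exp\left(-\tfrac12\big(\sqrt{m!}\,t\big)^{2/m}\right). \tag{1}$$
For fixed $m$ and $t=h_m(z)$ with $z$ large, the right side has order $e^{-z^2/2}$. His matching example $F=h_m(Z)$ has tail $2G(z)$, which has order $z^{-1}e^{-z^2/2}$. The gap is the chaos version of Talagrand's missing factor [30].

**Our contributions.** We close this gap exactly. For $z\ge C\sqrt m$, the supremum of $\mathbb P(\|F\|\ge h_m(z))$ over the normalized $m$-th chaos is $2G(z)$. Only Hermite polynomials of a single Gaussian variable attain it. The constant $C$ depends neither on $m$ nor on any dimension.

At small levels, one explicit law therefore calibrates all degenerate U-statistics of a given order, with no estimation of the limit and no sample splitting. The resulting e-values have no missing factor. The same theorem gives sharp forms of two classical consequences of hypercontractivity: moment comparison for large exponents, and the level-$m$ inequality for small sets.

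**Outline.** Section 2 reviews related work and Section 3 fixes notation. Section 4 states the extremal theorem and constructs the e-values. Section 5 gives applications. The proofs are in Appendix A, and rest on four lemmas in Appendix B.

## 2 Motivation and Related Work

**Degenerate U-statistics.** Many goodness-of-fit, independence and interaction statistics are degenerate under the null. They are usually calibrated by resampling or by estimating a spectrum. Kim and Ramdas [17] split the sample to restore a Gaussian limit, at some cost in power. Cai, Hu and Li [5] construct asymptotic confidence sequences for U-statistics. We keep the full statistic and find the worst limit that it can have.

**Tails of Gaussian chaos.** Borell [4] found the logarithmic tail asymptotics of a fixed chaos variable. Latała [19] gave two-sided estimates, with $m$-dependent constants in the exponent. When only the variance is known, (1) has the best exponent.

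The exact extremal results we know of are of two kinds.

- Some concern quadratic forms. Székely and Bakirov [29] found the worst tail of the norm of a Gaussian vector, which is our case $m=1$, with a sharp threshold. Hallman [12] gave extremal tail comparisons for centred quadratic forms, which is the real case $m=2$.
- For general $m$, the diagram formula shows that $h_m(Z)$ maximizes the moments of even integer order [16, Chapter 5]. Larsson-Cohn [18] studied the extremal problem for other exponents.

Moment bounds and Markov's inequality do not by themselves recover the missing factor.

**Sources of the method.** Lemma B.1 adapts Chiti's comparison argument for eigenfunctions [7], whose Gaussian version is in [3]. Lemma B.3 uses the product test of Harrow and Montanaro [13], with an induction taken from Soleimanifar and Wright [28]. We combine these to show that a chaos variable with a nearly maximal tail is close to a Hermite polynomial, uniformly in $m$. We then show that every small perturbation of a Hermite polynomial strictly lowers its tail. The passage to U-statistics is the standard Lindeberg argument for multilinear forms [22].

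## 3 Background on Wiener Chaos and Hermite Polynomials

**Wiener chaos.** Let $\mathbf Z$ be a finite or infinite sequence of independent standard Gaussians, and let $\mathcal H$ be a real separable Hilbert space. Write $h_m=\mathrm{He}_m/\sqrt{m!}$, where $\mathrm{He}_m$ is the monic Hermite polynomial orthogonal for $\phi$.

For $m\ge1$, let $\mathcal C_m$ be the class of $\mathcal H$-valued elements $F$ of the $m$-th Wiener chaos with $\mathbb E\|F\|^2=1$. Each such $F$ is $(m!)^{-1/2}$ times the multiple Wiener integral of a unit tensor $A$. This tensor has one leg in $\mathcal H$ and $m$ Gaussian legs, and it is symmetric in the Gaussian legs. Put
$$\omega(F):=\max_{\|e\|=1}\big\|\mathbb E[F\,h_m(\langle e,\mathbf Z\rangle)]\big\|^2=\max_{\|e\|=1}\|A(e,\dots,e)\|^2\le1 .$$
Then $\omega(F)=1$ exactly when $F=a\,h_m(\langle e,\mathbf Z\rangle)$ for unit vectors $a$ and $e$. By Banach's theorem on symmetric multilinear forms [1], $\omega(F)$ is also the largest squared inner product of $A$ with a tensor product of $m+1$ unit vectors.

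We use hypercontractivity in the following form [16]: an element $F$ of the $k$-th chaos satisfies $\|F\|_{L^p}\le(p-1)^{k/2}\|F\|_{L^2}$ for $p\ge2$.

**Hermite polynomials.** We abbreviate $h=h_m$. It satisfies $h'=\sqrt m\,h_{m-1}$ and $(h'\phi)'=-mh\phi$. Its roots are symmetric about zero and lie in $(-2\sqrt m,2\sqrt m)$. Hence $h$ is positive, increasing, convex and log-concave on $[2\sqrt m,\infty)$. Pairing opposite roots gives
$$\frac mx\le\frac{h'(x)}{h(x)}\le\frac{mx}{x^2-4m},\qquad h(x')\ge\Big(\frac{x'}{x}\Big)^mh(x)\qquad(x'\ge x>2\sqrt m). \tag{2}$$
For $x\ge4\sqrt m$, the same pairing, and (2) applied to each lower degree, give
$$\{y:|h(y)|\ge h(x)\}=\{|y|\ge x\},\qquad 0<\frac{h_{m-k}(x)}{h(x)}\le\Big(\frac{2\sqrt m}{x}\Big)^k\quad(0\le k\le m). \tag{3}$$
We also use the log-concavity of $G$ and the Mills ratio bounds
$$x\le\frac{\phi(x)}{G(x)}\le x+\frac1x\quad(x>0),\qquad 2G(x)\ge e^{-0.6x^2}\quad(x\ge\sqrt{20}). \tag{4}$$

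For $z\ge4\sqrt m$, we write throughout
$$L:=\frac{z^2}m,\qquad \kappa:=\frac{h'(z)}{h(z)},\qquad \theta:=\frac\kappa z\le\frac1{L-4}.$$
Let $\mathcal E$ be a standard exponential variable. Given $Z>z$, the overshoot $Z-z$ is stochastically smaller than $\mathcal E/z$. Since $h$ is log-concave,
$$\text{given } Z>z,\quad h(Z)/h(z)\ \text{ is stochastically smaller than }\ e^{\theta\mathcal E}. \tag{5}$$

## 4 Bentkus-type e-values for chaos limits

### 4.1 The least favourable law

Our main result is the following.

**Theorem 4.1 (Exact tail bound).** *There is an absolute constant $C\ge9$ such that, for all $m\ge1$, $F\in\mathcal C_m$ and $z\ge C\sqrt m$,*
$$\mathbb P(\|F\|\ge h_m(z))\le(1+\omega(F))\,G(z).$$
*In particular, the probability is at most $2G(z)=\mathbb P(|h_m(Z)|\ge h_m(z))$, and it equals $2G(z)$ if and only if $\omega(F)=1$.*

The value of $C$ given by our proof is very large. The next result removes the missing factor with explicit constants.

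**Proposition 4.2.** *For all $m\ge1$, $F\in\mathcal C_m$ and $z\ge9\sqrt m$,*
$$\mathbb P(\|F\|\ge h_m(z))\le20\,G(z).$$

Theorem 4.1 covers thresholds above $\lambda_m:=h_m(C\sqrt m)$, which is at most $(C\sqrt e)^m$. Exponential growth of this threshold cannot be avoided.

**Proposition 4.3.** *For every sufficiently large even $m$, there are a real $F\in\mathcal C_m$ and a threshold $t\ge e^{m/4}$ with $\mathbb P(|F|>t)>\mathbb P(|h_m(Z)|>t)$.*

For the $\alpha$-powered functions of Bentkus and Pinelis [2, 25], the restriction on the threshold disappears once $\alpha$ is large. As usual, $(x-\lambda)_+^0$ means $\mathbf 1\{x\ge\lambda\}$. Define
$$I_{m,\alpha}(\lambda):=\mathbb E(|h_m(Z)|-\lambda)_+^\alpha .$$

**Theorem 4.4 (Bentkus-type comparison).** *There is an absolute constant $\alpha_0$ with the following property. Suppose that either $\lambda\ge\lambda_m$ and $\alpha\ge0$, or $\lambda\ge0$ and $\alpha\ge\alpha_0$. Then*
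$$\sup_{F\in\mathcal C_m}\mathbb E(\|F\|-\lambda)_+^\alpha=I_{m,\alpha}(\lambda).$$
*In particular, for every $m$ and every real $p\ge\alpha_0$, the best constant in $\|F\|_{L^p}\le K\|F\|_{L^2}$ on the $m$-th chaos is $K=\|h_m(Z)\|_{L^p}$.*

### 4.2 Deriving the e-values

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on an arbitrary space, and let $g$ be a symmetric real kernel of order $m$. The null hypothesis is that $g$ is completely degenerate:
$$\mathbb E[g(X_1,\dots,X_m)\mid X_1,\dots,X_{m-1}]=0 .$$
Let $I$ range over the $m$-element subsets of $\{1,\dots,n\}$, and put $Y_I=g(X_i:i\in I)$. With the convention $0/0=0$, define
$$T_n:=\frac{\sum_IY_I}{\big(\sum_IY_I^2\big)^{1/2}},\qquad E_n^{\alpha}(\lambda):=\frac{(|T_n|-\lambda)_+^\alpha}{I_{m,\alpha}(\lambda)}. \tag{6}$$
The normalizer is a one-dimensional integral, and it involves neither $P$ nor $g$. We require
$$\lambda>\lambda_m\ \text{ and }\ \alpha\ge0,\qquad\text{or}\qquad\lambda>0\ \text{ and }\ \alpha\ge\alpha_0. \tag{7}$$
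For $M\ge1$, let $\mathcal P(r,M)$ be the class of null pairs $(P,g)$ with $0<\|g\|_{L^r}\le M\|g\|_{L^2}<\infty$.

**Theorem 4.5 (Uniform asymptotic validity).** *Fix $m$, $M$ and a pair $(\alpha,\lambda)$ satisfying (7). If $r\ge3$ and $r>\alpha$, then*
$$\lim_{n\to\infty}\ \sup_{(P,g)\in\mathcal P(r,M)}\mathbb E\,E_n^\alpha(\lambda)=1 .$$

The sample space, its dimension and the kernel may therefore all change with $n$. Since the limit equals one, the normalizer cannot be reduced.

Under sign symmetry, neither a limit nor a moment condition is needed.

**Theorem 4.6 (Finite-sample validity).** *Let $(Y_I)$ be any real array that has the same law as $(Y_I\prod_{i\in I}s_i)$ for every $s\in\{-1,1\}^n$. If (7) holds and $\alpha\ge3$, then $\mathbb E\,E_n^\alpha(\lambda)\le1$.*

For example, this applies when the observations are independent symmetric vectors and $g$ is odd in each argument.

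### 4.3 Near-optimality

For $\alpha>0$, the event $E_n^\alpha(\lambda)\ge1/\delta$ is the same as
$$|T_n|\ge U_{\delta,\alpha}(\lambda):=\lambda+\big(I_{m,\alpha}(\lambda)/\delta\big)^{1/\alpha}.$$
The variable $h_m(Z)$ is a possible null limit. So, at the levels considered below, no uniformly valid fixed threshold is smaller than $h_m(G^{-1}(\delta/2))$.

**Proposition 4.7.** *Let $\delta=2G(z)$ with $z>C\sqrt m$, and let $\lambda=h_m(z)$. For $\alpha=0$, the rejection threshold is exactly $h_m(G^{-1}(\delta/2))$. For $0<\alpha\le3$,*
$$h_m\big(G^{-1}(\delta/2)\big)\le U_{\delta,\alpha}(\lambda)\le h_m(z+2/z)\le h_m\big(G^{-1}(\delta/16)\big).$$

This is the chaos analogue of the near-optimality theorem in [21]. The loss in the level is at most a factor of $8$, whatever the order $m$.

## 5 Applications

### 5.1 Post-hoc inference and multiple testing

Any fixed finite mixture of e-values covered by Theorem 4.5 is again a uniformly asymptotic e-value. Its reciprocal is thus an asymptotic post-hoc p-value in the sense of [8].

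Now apply e-BH at level $\delta^*$ to $K_n$ such statistics, with every true null in $\mathcal P(r,M)$. The false discovery rate is at most $\delta^*$ times the largest null expectation [32]. It is therefore at most $\delta^*+o(1)$, under any dependence between the tests and any growth of $K_n$.

### 5.2 Level-$m$ inequalities

Let $\Pi_m$ be the orthogonal projection onto the $m$-th chaos. On the discrete cube, let it be the projection onto the Walsh functions of degree $m$. For a set $B$ of small measure $\delta$, the classical level-$m$ inequality [24, Chapter 9] gives
$$\|\Pi_m\mathbf 1_B\|_{L^2}\le\delta\Big(\frac{2e}{m}\log\frac1\delta\Big)^{m/2}.$$
The next result is its exact form in Gaussian space.

**Corollary 5.1.** *Let $\delta=2G(z)$ with $z>C\sqrt m$. Let $f$ take values in $[-1,1]$, with $\mathbb E|f|\le\delta$.*

*(i) In Gaussian space, $\|\Pi_mf\|_{L^2}\le2\phi(z)h_{m-1}(z)/\sqrt m$, and the bound is attained. For even $m$, the set $\{|x_1|\ge z\}$ maximizes $\|\Pi_m\mathbf 1_B\|_{L^2}$ among sets of its measure. For odd $m$, the half-space $\{x_1\ge z\}$ does so.*

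*(ii) On the uniform cube $\{-1,1\}^n$, $\|\Pi_mf\|_{L^2}\le\delta\,h_m(z+2/z)$. As a bound for all $n$, this is optimal within a factor $e^{3m/z^2}$.*

### 5.3 Unknown order of degeneracy

Near a degenerate null, a limit can mix chaoses of several orders. Such limits have no missing factor either.

**Corollary 5.2.** *Let $F$ be a Hilbert-valued Gaussian polynomial of degree at most $m$, with $\mathbb E\|F\|^2\le1$. For $z\ge C\sqrt m$,*
$$\mathbb P\big(\|F\|>h_m(z+5/z)\big)\le2G(z).$$

## 6 Conclusion

In the far tail, the Hermite polynomial of one Gaussian variable dominates its entire chaos. At small levels, the unknown parameters of a degenerate limit can therefore be replaced by one explicit law, and Bentkus-type e-values keep the near-optimality that they have in the Gaussian case.

**Limitations.** The constants $C$ and $\alpha_0$ from our proof are far too large for numerical use. Even Proposition 4.2 does not reach conventional significance levels. We have not determined the best values of these constants. Our optimality statements concern the worst case over kernels, and a test calibrated to a known or well-estimated limit can be more powerful.

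## References

[1] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.

[2] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 2004.

[3] M. F. Betta, F. Chiacchio and A. Ferone. Isoperimetric estimates for the first eigenfunction of a class of linear elliptic problems. *Z. Angew. Math. Phys.*, 2007.

[4] C. Borell. Tail probabilities in Gauss space. *Lecture Notes in Math.* 644, 1978.

[5] L. Cai, Q. Hu and W. Li. Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692, 2026.

[6] E. Carlen and C. Kerce. On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calc. Var. PDE*, 2001.

[7] G. Chiti. A reverse Hölder inequality for the eigenfunctions of linear second order elliptic operators. *Z. Angew. Math. Phys.*, 1982.

[8] B. Chugg, E. Gauthier, M. I. Jordan, A. Ramdas and I. Waudby-Smith. Post-hoc large-sample statistical inference. arXiv:2603.08002, 2026.

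[9] M. L. Eaton. A probability inequality for linear combinations of bounded random variables. *Ann. Statist.*, 1974.

[10] A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.*, 1984.

[11] A. Erdélyi et al. *Higher Transcendental Functions*, Vol. II. McGraw-Hill, 1953.

[12] E. Hallman. Extremal bounds for Gaussian trace estimation. Preprint, 2024.

[13] A. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*, 2013.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[15] N. Ignatiadis, R. Wang and A. Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. Preprint, 2024.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 2024.

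[18] L. Larsson-Cohn. $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. *Ark. Mat.*, 2002.

[19] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.

[20] P. Major. On a multivariate version of Bernstein's inequality. *Electron. J. Probab.*, 2007.

[21] D. Martinez-Taboada, B. Chugg and A. Ramdas. Bentkus-type asymptotic e-values. arXiv:2606.06332, 2026.

[22] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

[23] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[24] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[25] I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.*, 1994.

[26] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

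[27] H. Rubin and R. A. Vitale. Asymptotic distribution of symmetric statistics. *Ann. Statist.*, 1980.

[28] M. Soleimanifar and J. Wright. Testing matrix product states. *SODA*, 2022.

[29] G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 2003.

[30] M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 1995.

[31] G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa*, 1976.

[32] R. Wang and A. Ramdas. False discovery rate control with e-values. *J. R. Stat. Soc. B*, 2022.

## Appendix A. Proofs

In Sections A.1–A.3 and Appendix B, we take $\mathbf Z$ and $\mathcal H$ to be finite-dimensional. The general case follows by truncating the tensor $A$ and renormalizing. These approximations converge in every $L^p$, and $\sqrt\omega$ is $1$-Lipschitz in $L^2$. To pass a tail bound to the limit, apply it at $z'<z$ and let $z'\uparrow z$. For this we enlarge $C$ slightly; the proof of Proposition 4.2 already has room to spare.

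Let $v$ be the nondecreasing function such that $v(Z)$ has the law of $\|F\|$, and put $M_p=\mathbb E|h(Z)|^p$. Let $p\ge24$ and $z\ge\sqrt{(p+4)m}+2$. Raise the inequality of Lemma B.1 to the power $p$, integrate it against $h^p\phi$ over $[2\sqrt m,z]$, and apply Lemma B.2. This gives
$$\Big(\frac{v(z)}{h(z)}\Big)^p\le\frac{1}{0.47\,(1-\theta)^p}\cdot\frac{\mathbb E\|F\|^p}{M_p}. \tag{8}$$
Note also that $v(z)<t$ implies $\mathbb P(\|F\|\ge t)\le G(z)$.

### A.1 Proof of Proposition 4.2

Let $z\ge8\sqrt m$, so that $L\ge64$. Take the largest even $p$ with $\sqrt{(p+4)m}+2\le z$. Then
$$p\ge(\sqrt L-2)^2-6\ge\tfrac{15}{32}L\ge30 .$$
By Lemma B.4, $\mathbb E\|F\|^p\le M_p$. So (8) gives
$$\log\frac{v(z)}{h(z)}\le\frac{\log(1/0.47)}{p}+\frac1{L-5}<\frac{2.7}{L}.$$
Put $z'=ze^{2.7/z^2}$. By (2), $v(z)<h(z')$, so $\mathbb P(\|F\|\ge h(z'))\le G(z)$. By (4) and $z\ge8$,
$$\log\frac{G(z)}{G(z')}\le\frac{z'^2-z^2}{2}+\log\frac{z'}{z}\le2.87<\log20 .$$
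As $z$ ranges over $[8\sqrt m,\infty)$, the values $z'$ cover $[8.4\sqrt m,\infty)$. ∎

### A.2 Proof of Theorem 4.1

Put $t=h(z)$ and $\varepsilon^2=1-\omega(F)$. If $\varepsilon=0$, then (3) gives equality, so assume $\varepsilon>0$. The proof has four steps.

1. For small $\varepsilon$, we reduce to a neighbourhood of one Gaussian direction.
2. We bound the tail conditionally on the other directions.
3. We average that bound. This proves the theorem for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is absolute.
4. We treat $\varepsilon>\varepsilon_0$ with (8).

In Steps 1–3, assume $L\ge512$ and $\varepsilon\le1/2$. Set
$$\beta:=\frac{\phi(z)}{\kappa G(z)} .$$
By (2) and (4), $m/z\le\kappa\le2m/z$ and $L/2\le\beta\le2L$. Log-concavity of $h$ and $G$ gives
$$h(x)\le t\,e^{\kappa(x-z)},\qquad G(x)\le G(z)\,e^{-\beta\kappa(x-z)}\qquad(x\ge z/2). \tag{9}$$
In particular, $G(x)\le G(z)(t/h(x))^\beta$ for $x\ge z/2$.

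**Details of step 1.** Choose $e$ attaining $\omega(F)$. Let $x=\langle e,\mathbf Z\rangle$, and let $y$ be the component of $\mathbf Z$ orthogonal to $e$. Then
$$F=a\,h(x)+R,\qquad R=\sum_{k=1}^mh_{m-k}(x)F_k(y). \tag{10}$$
Here $\|a\|^2=1-\varepsilon^2$, each $F_k$ lies in the $k$-th chaos of $y$, and $\sum_k\mathbb E\|F_k\|^2=\varepsilon^2$.

We have $a=A(e,\dots,e)$ and $F_1(y)=\sqrt m\,A(e,\dots,e,y)$. The first-order condition for the maximizer $e$ therefore reads
$$\langle a,F_1(y)\rangle=0. \tag{11}$$

Apply Proposition 4.2 to $R/\varepsilon\in\mathcal C_m$, at the point $z'\ge z$ where $h(z')=t/(2\varepsilon)$. With (9), this gives
$$\mathbb P(\|R\|\ge t/2)\le20(2\varepsilon)^\beta G(z)\le80\varepsilon^2G(z).$$
Let $z_0$ be the largest solution of $h(z_0)=t/2$. By (2) and (9), $z_0\ge z/2$ and $G(z_0)\le2^\beta G(z)$.

If $\|F\|\ge t$ and $\|R\|<t/2$, then $|x|>z_0$ by (3). Since $\|F\|$ is an even function of $\mathbf Z$,
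$$\mathbb P(\|F\|\ge t)\le80\varepsilon^2G(z)+2\,\mathbb E\,Q(y),\qquad Q(y):=\mathbb P(\|F\|\ge t,\ x>z_0\mid y). \tag{12}$$

**Details of step 2.** Fix $y$. For $x\ge z/2$, define
$$\psi_k(x)=\frac{h_{m-k}(x)}{h(x)},\qquad \xi(x)=\sum_{k=1}^m\psi_k(x)F_k(y),\qquad \eta(x)=\langle a,\xi(x)\rangle+\tfrac12\|\xi(x)\|^2 .$$
Let $q=4/\sqrt L$. By (3), $0<\psi_k\le q^k$. The logarithmic derivatives of $h$ and $h_{m-k}$ both lie in $[0,2m/x]$, so $|\psi_k'|\le4\kappa q^k$. Put
$$Y:=\sum_{k\ge2}q^k\|F_k\|+\Big(\sum_{k\ge1}q^k\|F_k\|\Big)^2 .$$
By (11), the term $k=1$ is absent from $\langle a,\xi\rangle$. Hence $|\eta|\le Y$ and $|\eta'|\le4\kappa Y$ on $[z/2,\infty)$.

We have $F=h(x)(a+\xi(x))$, and
$$\|a+\xi\|\le\tfrac12\big(1+\|a+\xi\|^2\big)=1-\tfrac12\varepsilon^2+\eta\le e^{\eta-\varepsilon^2/2}.$$
Write $s=\kappa(x-z)$ and $w=\varepsilon^2/2-\eta(z)$. By (9), the event in $Q(y)$ implies
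$$s+4Y|s|\ge w. \tag{13}$$
Set $T=\beta Y$, $\bar T=\min(T,\beta/16)$ and $\Xi=T^2e^{16\bar T}$. We claim that, for every $y$,
$$Q(y)\le G(z)\Big[e^{-\beta\varepsilon^2/4}\big(1+\beta\eta(z)\big)+2\,\Xi\Big]. \tag{14}$$

Suppose first that $Y\le1/16$. Then (13) gives $s\ge w/(1+4Y)$ if $w\ge0$, and $s\ge w/(1-4Y)$ if $w<0$. In both cases,
$$s\ge w-8Y|w|\ge\varepsilon^2/4-\eta(z)-8Y^2 .$$
By (9), $Q(y)\le G(z)e^{-\beta\varepsilon^2/4}e^D$, where $D=\beta(\eta(z)+8Y^2)$. Since $|D|\le3T/2$ and $\beta\ge16$,
$$e^D\le1+D+\tfrac12D^2e^{|D|}\le1+\beta\eta(z)+2T^2e^{2T}.$$
Here $T=\bar T$, so (14) follows.

Suppose next that $Y>1/16$. Then $T\ge1$ and $16\bar T=\beta$, so $Q(y)\le G(z_0)\le2^\beta G(z)\le\Xi\,G(z)$. The first term in the bracket of (14) is at least $-T\ge-\Xi$. So (14) holds in this case too.

**Details of step 3.** Let $1\le j\le L/128$, and put $\varrho=q\sqrt{2j}\le1/2$. Hypercontractivity gives $q^k\|F_k\|_{L^{2j}}\le\varrho^k\varepsilon$. Therefore
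$$\|Y\|_{L^j}\le2\varepsilon\varrho^2+4\varepsilon^2\varrho^2\le192\,\varepsilon j/L,\qquad \|T\|_{L^j}\le384\,\varepsilon j. \tag{15}$$

Let $N=\lfloor L/128\rfloor$. Then $N\ge4$ and $N\ge\beta/512$, so $32\bar T/N\le1024$. Hence $e^{32\bar T/N}\le1+BT/N$ for an absolute constant $B$. By (15) and $\binom Nj\le(eN/j)^j$,
$$\mathbb E\,e^{32\bar T}\le\sum_{j=0}^N\binom Nj\Big(\frac BN\Big)^j\mathbb E\,T^j\le\sum_{j\ge0}(384\,eB\varepsilon)^j\le2,$$
provided $\varepsilon\le1/(768\,eB)$. By Cauchy–Schwarz,
$$\mathbb E\,\Xi\le\sqrt2\,\|T\|_{L^4}^2\le\sqrt2\,(1536\,\varepsilon)^2 .$$
The $F_k$ are centred and orthogonal, so
$$\beta\,\mathbb E\,\eta(z)=\tfrac12\beta\,\mathbb E\|\xi(z)\|^2\le\tfrac12\beta q^2\varepsilon^2\le16\varepsilon^2 .$$
Inserting these bounds in (12) and (14) gives, for an absolute constant $K$,
$$\mathbb P(\|F\|\ge t)\le2G(z)\big(e^{-\beta\varepsilon^2/4}+K\varepsilon^2\big).$$

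Now $1-e^{-u}\ge\min(u,1)/2$ for $u\ge0$. So the last bracket is at most $1-\varepsilon^2/2$ whenever $\beta\ge8K+4$ and $\varepsilon^2\le1/(2K+1)$. Since $2(1-\varepsilon^2/2)=1+\omega(F)$, the theorem holds for $\varepsilon\le\varepsilon_0$ and $L\ge L_0$, where $\varepsilon_0$ and $L_0$ are absolute.

**Details of step 4.** Let $\varepsilon>\varepsilon_0$. By Lemma B.4, there is an even $p\ge24$, depending only on $\varepsilon_0$, such that $\mathbb E\|F\|^p\le M_p/4$. If $L$ exceeds a constant depending only on $p$, then $z\ge\sqrt{(p+4)m}+2$ and $(1-\theta)^p\ge0.6$. The right side of (8) is then less than one. Hence $v(z)<t$, and $\mathbb P(\|F\|\ge t)\le G(z)$. ∎

### A.3 Proof of Theorem 4.4

The value $I_{m,\alpha}(\lambda)$ is attained by $h(Z)$. For $\lambda\ge\lambda_m$, the upper bound follows by integrating Theorem 4.1.

Let $0\le\lambda<\lambda_m$, $\alpha\ge2$ and $f(s)=(s-\lambda)_+^\alpha$. Let $f_1$ equal $f$ on $[0,\lambda_m]$ and follow its tangent line beyond $\lambda_m$. Put $f_2=f-f_1$. Both functions are nondecreasing. Moreover, $f_2$ vanishes on $[0,\lambda_m]$, and $f_2(s)\ge(s-\lambda_m)_+^\alpha$.

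The gradient of $u\mapsto f_1(\|u\|)$ is Lipschitz with constant $\Lambda=\alpha^2\lambda_m^{\alpha-2}$. In (10), we have $\mathbb E[R\mid x]=0$, $\mathbb E\|R\|^2=\varepsilon^2$ and $\|a\|\le1$. Taylor's formula therefore gives
$$\mathbb Ef_1(\|F\|)\le\mathbb Ef_1(|h(Z)|)+\Lambda\varepsilon^2/2 .$$
Integrating Theorem 4.1 gives
$$\mathbb Ef_2(\|F\|)\le(1-\varepsilon^2/2)\,\mathbb Ef_2(|h(Z)|).$$
It remains to check that $\mathbb Ef_2(|h(Z)|)\ge\Lambda$.

On $\{|Z|\ge3C\sqrt m\}$, (2) gives $|h(Z)|-\lambda_m\ge(3^m-1)\lambda_m\ge2^m\lambda_m$. By (4),
$$\mathbb Ef_2(|h(Z)|)\ge\big(2^\alpha e^{-6C^2}\big)^m\lambda_m^\alpha .$$
Also $\lambda_m\ge(C^2-4)^{m/2}\ge1$. So it suffices that $2^\alpha e^{-6C^2}\ge\alpha^2$, which holds for all $\alpha$ above an absolute constant. ∎

### A.4 Proof of Proposition 4.3

Let $f(s)=(\min(s^2,e^m)-e^{m/2})_+$. For $k\in\{m/2,m\}$, let $\zeta$ have density $h_k^2\phi$. We use two classical facts.

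- As $k\to\infty$, $\zeta/\sqrt k$ converges in law to $2\cos\Theta$, with $\Theta$ uniform on $[0,\pi]$. Indeed, the three-term recurrence shows that its $2j$-th moment tends to $\binom{2j}{j}$.
- Cramér's inequality [11] gives $h_k^2\phi\le1$.

For each $c>0$, the probability that $|\zeta|\le3\sqrt k$ and $(h_k^2\phi)(\zeta)\le e^{-cm}$ is at most $6\sqrt k\,e^{-cm}$. Hence $\log|h_k(\zeta)|=\zeta^2/4+o_{\mathbb P}(m)$. Since $0\le f(s)/s^2\le1$,
$$\mathbb Ef(|h_k(Z)|)=\mathbb E\,\frac{f(|h_k(\zeta)|)}{h_k(\zeta)^2}\longrightarrow\mathbb P\Big(\frac14<\frac km\cos^2\Theta<\frac12\Big).$$
The limit is $1/6$ for $k=m$ and $1/2$ for $k=m/2$.

Fix a large even $m$, and let $k=m/2$. The variables
$$\binom nk^{-1/2}\sum_{|I|=k}\ \prod_{i\in I}h_2(Z_i)$$
lie in $\mathcal C_m$ and converge in law to $h_k(Z)$ as $n\to\infty$ [27]. So one of them, say $F$, satisfies $\mathbb Ef(|F|)>\mathbb Ef(|h_m(Z)|)$. The function $f$ is nondecreasing and vanishes on $[0,e^{m/4}]$, which proves the claim. ∎

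### A.5 Proof of Theorem 4.5

Normalize $\|g\|_{L^2}=1$. Put $N=\binom nm$, $W_n=N^{-1/2}\sum_IY_I$ and $V_n^2=N^{-1}\sum_IY_I^2$.

**The denominator.** For $u\ge0$ we have $e^{-u}\le1-u+u^{3/2}$. Hence $\mathbb Ee^{-sg^2}\le\exp(-s+M^3s^{3/2})$ for $s\ge0$. Write $V_n^2$ as an average of means of $\lfloor n/m\rfloor$ independent terms, as in [14]. Jensen's inequality and Chernoff's bound, with $s=\gamma^2/(4M^6)$, give
$$\mathbb P(V_n^2\le1-\gamma)\le\exp\big(-\lfloor n/m\rfloor\gamma^3/(8M^6)\big)\qquad(0<\gamma<1).$$
Since $|T_n|\le\sqrt N$, this event contributes $o(1)$ to $\mathbb E\,E_n^\alpha(\lambda)$, uniformly over the class.

**Moments.** For $r\ge2$, martingale differences satisfy $\|\sum_id_i\|_{L^r}^2\le(r-1)\sum_i\|d_i\|_{L^r}^2$ [26]. Apply this $m$ times, grouping terms by their largest index, then by the next largest, and so on. For any completely degenerate terms $Y_I'$ of order $m$ in independent variables, we obtain
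$$\Big\|\sum_IY'_I\Big\|_{L^r}^2\le(r-1)^m\sum_I\|Y'_I\|_{L^r}^2. \tag{16}$$
In particular, $\|W_n\|_{L^r}\le(r-1)^{m/2}M$. Since $r>\alpha$, the variables $|W_n|^\alpha$ are uniformly integrable over the class.

**Gaussian replacement.** We claim that every bounded $\tilde f$ with bounded continuous third derivative satisfies
$$\mathbb E\tilde f(W_n)\le\sup_{F\in\mathcal C_m\text{ real}}\mathbb E\tilde f(F)+\frac{8^mm^{3/2}M^3\|\tilde f'''\|_\infty}{3\sqrt n}. \tag{17}$$
Conditioning on finite partitions of the sample space preserves symmetry and degeneracy, and it approximates $g$ in $L^3$. We may therefore assume that the sample space is finite.

Let $\zeta_i$ list the values at $X_i$ of an orthonormal basis of the centred functions. Then $Y_I$ is a multilinear form in $(\zeta_i)_{i\in I}$. Replace the $\zeta_i$, one at a time, by independent standard Gaussian vectors. The final variable belongs to $\mathcal C_m$.

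At every stage, each term has $L^3$ norm at most $2^{m/2}M$. To see this, condition on its non-Gaussian arguments and apply hypercontractivity. Its conditional $L^2$ norm equals that of $g$, which is at most the conditional $L^3$ norm of $g$.

By (16), the part $D_i$ of the normalized sum that involves index $i$ satisfies $\mathbb E|D_i|^3\le8^m(m/n)^{3/2}M^3$. The first two conditional moments of $D_i$ are unchanged by the $i$-th replacement. Summing the third-order Taylor remainders proves (17).

**Conclusion.** Let $f(x)=(|x|-\lambda)_+^\alpha$ and $\lambda'=\lambda\sqrt{1-\gamma}-\gamma$. For small $\gamma$, the pair $(\alpha,\lambda')$ still satisfies (7). For each $B>0$, mollification gives a function $\tilde f$ as in (17) with
$$\min\big\{f(x/\sqrt{1-\gamma}),B\big\}\le\tilde f(x)\le(1-\gamma)^{-\alpha/2}(|x|-\lambda')_+^\alpha .$$
Apply (17) and Theorem 4.4. Let $n\to\infty$, then $B\to\infty$, then $\gamma\to0$. This shows that the upper limit in the theorem is at most one.

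For the lower limit, take Rademacher observations and $g(x_1,\dots,x_m)=x_1\cdots x_m$. Then $T_n$ converges in law to $h_m(Z)$ [27], and Fatou's lemma applies. ∎

### A.6 Proof of Theorem 4.6

Let $f(x)=(|x|-\lambda)_+^\alpha$. Its second derivative is convex, because $\alpha\ge3$. Eaton's inequality [9, 25] states that such a function satisfies $\mathbb Ef(a+b\sigma)\le\mathbb Ef(a+bZ)$ for all real $a,b$, where $\sigma$ is a Rademacher variable.

By sign symmetry, $T_n$ has the law of $\sum_Ic_I\prod_{i\in I}\sigma_i$. Here $c_I=Y_I/(\sum_JY_J^2)^{1/2}$, and the $\sigma_i$ are independent Rademacher variables, independent of $(c_I)$. Condition on $(c_I)$, which we may assume is nonzero. The sum is affine in each $\sigma_i$, so replacing the $\sigma_i$ by Gaussians one at a time can only increase $\mathbb Ef$. The resulting variable lies in $\mathcal C_m$, and Theorem 4.4 applies. ∎

### A.7 Proof of Proposition 4.7

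By (3), $I_{m,0}(\lambda)=\delta$, which settles $\alpha=0$. For $\alpha>0$, the lower bound is $U_{\delta,\alpha}(\lambda)\ge\lambda$.

For $0<\alpha\le3$, (5) gives $(I_{m,\alpha}(\lambda)/\delta)^{1/\alpha}\le h(z)\,\|e^{\theta\mathcal E}-1\|_{L^3}$. Since $\theta\le1/24$,
$$\mathbb E(e^{\theta\mathcal E}-1)^3=\frac{6\theta^3}{(1-\theta)(1-2\theta)(1-3\theta)}\le8\theta^3 .$$
By convexity of $h$,
$$U_{\delta,\alpha}(\lambda)\le h(z)+2h'(z)/z\le h(z+2/z).$$
Finally, (4) and $z\ge9$ give $G(z+2/z)\ge e^{-2-6/z^2}G(z)\ge G(z)/8$. ∎

### A.8 Proofs of Corollaries 5.1 and 5.2

Put $\lambda=h(z)$. For Corollary 5.1, assume $\Pi_mf\ne0$ and let $F=\Pi_mf/\|\Pi_mf\|_{L^2}$. Then
$$\|\Pi_mf\|_{L^2}=\mathbb E[fF]\le\lambda\delta+\mathbb E\big[|f|\,(|F|-\lambda)_+\big]. \tag{18}$$

In Gaussian space, Theorem 4.4 bounds the right side by
$$\lambda\delta+I_{m,1}(\lambda)=2\int_z^\infty h\phi=\frac{2\phi(z)h_{m-1}(z)}{\sqrt m}.$$
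This is attained by $f=\operatorname{sign}(h(x_1))\mathbf 1\{|x_1|\ge z\}$, which is an indicator when $m$ is even. When $m$ is odd, $F$ is symmetric. A set $B$ of measure $G(z)$ then satisfies
$$\mathbb E[F\mathbf 1_B]\le\lambda G(z)+\tfrac12I_{m,1}(\lambda)=\int_z^\infty h\phi,$$
and the half-space attains this value.

On the cube, apply Hölder's inequality to (18), and then Theorem 4.6 with $\alpha=3$. By Proposition 4.7,
$$\|\Pi_mf\|_{L^2}\le\lambda\delta+\delta^{2/3}I_{m,3}(\lambda)^{1/3}=\delta\,U_{\delta,3}(\lambda)\le\delta\,h(z+2/z).$$
By the central limit theorem, functions of $n^{-1/2}\sum_ix_i$ approach the Gaussian value, which is at least $\delta h(z)$. Log-concavity gives $h(z+2/z)/h(z)\le e^{2\theta}\le e^{3m/z^2}$.

For Corollary 5.2, write $F=\sum_{k=0}^mw_kF_k$. Here $w_k\ge0$, $\sum_kw_k^2\le1$, $F_0$ is a unit vector, and $F_k\in\mathcal C_k$ for $k\ge1$. Let $B$ be any event of probability $2G(z)$. As in (18), $\mathbb E[\|F_k\|\mathbf 1_B]\le2\int_z^\infty h_k\phi$. By Cauchy–Schwarz, (3), (5) and (2),
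$$\mathbb E\big[\|F\|\mid B\big]\le\frac{h(z)}{(1-\theta)\sqrt{1-4/L}}\le h(z)\,e^{4/L}\le h(z+5/z).$$
Hence no such $B$ is contained in $\{\|F\|>h(z+5/z)\}$. Gaussian measure has no atoms, so the corollary follows. ∎

## Appendix B. Auxiliary results

The first lemma says that a heavy tail at one level forces a heavy tail at the lower levels.

**Lemma B.1.** *Let $F\in\mathcal C_m$ and $z\ge4\sqrt m$. For $2\sqrt m\le x\le z$,*
$$\frac{v(x)}{h(x)}\ge(1-\theta)\,\frac{v(z)}{h(z)} .$$

*Proof.* We first derive a differential inequality of Talenti's type [31]. Put $u=\|F\|$. Since $F$ is a nonzero polynomial, $u>0$ almost surely, and so $v>0$. For $0<a<b$, let $\chi(s)=(\min(s,b)-a)_+$.

The variable $F$ is an eigenfunction of the Ornstein–Uhlenbeck operator with eigenvalue $-m$. Integrating by parts against $\chi(u)F/u$ gives
$$m\,\mathbb E[u\chi(u)]=\mathbb E\Big[\chi'(u)|\nabla u|^2+\frac{\chi(u)}{u}\big(\|\nabla F\|_{\rm HS}^2-|\nabla u|^2\big)\Big]\ge\mathbb E|\nabla\chi(u)|^2 .$$

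The Gaussian Pólya–Szegő inequality [6, 10] states that the monotone rearrangement of a function in the Gaussian Sobolev space $W^{1,2}$ is again in $W^{1,2}$, with no larger Dirichlet energy. Thus $v$ is locally absolutely continuous, and
$$\mathbb E\big[(\chi\circ v)'(Z)^2\big]\le m\,\mathbb E\big[v(Z)\chi(v(Z))\big].$$
Put $J(x)=\int_x^\infty v\phi$. Taking $a=v(x)$ and $b=v(x')$ with $x<x'$ gives
$$\int_x^{x'}(v')^2\phi\le m\,(v(x')-v(x))\,J(x),$$
which also holds trivially if $a=b$. Dividing by $x'-x$ and letting $x'\downarrow x$ shows that $v'\phi\le mJ$ almost everywhere.

On $[2\sqrt m,\infty)$, put $H(x)=\int_x^\infty h\phi=h'(x)\phi(x)/m$ and $W=vH-hJ$. Then $W'=v'H-h'J\le0$. Also $hJ\le h\sqrt G\to0$ at infinity, so $W\ge0$. It follows that $v/h\ge J/H$, and that $(J/H)'=-\phi W/H^2\le0$. Therefore
$$\frac{v(x)}{h(x)}\ge\frac{J(x)}{H(x)}\ge\frac{J(z)}{H(z)}\ge\frac{v(z)G(z)}{H(z)} .$$
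By (5), $H(z)\le h(z)G(z)/(1-\theta)$. ∎

**Lemma B.2.** *If $p\ge24$ and $z\ge\sqrt{(p+4)m}+2$, then $\int_{2\sqrt m}^zh^p\phi\ge0.47\,M_p$.*

*Proof.* Pairing roots gives $|\mathrm{He}_m(x)|\le(4m)^{m/2}$ for $|x|\le2\sqrt m$, and $|\mathrm{He}_m(x)|\ge(16m)^{m/2}$ for $|x|\ge\sqrt{20m}$. By (4), the interval $[-2\sqrt m,2\sqrt m]$ therefore contributes at most a fraction $2^{-mp}e^{12m}\le0.01$ of $M_p$.

Let $x_p=\sqrt{(p+4)m}$ and $\pi=h^p\phi$. By (2), $(\log\pi)'(x)\le x_p-x$ for $x\ge x_p$. So $\pi(x_p+s)/\phi(s)$ is nonincreasing in $s\ge0$, and
$$\int_{x_p+2}^\infty\pi\le2G(2)\int_{x_p}^\infty\pi\le0.046\int_{2\sqrt m}^\infty\pi .$$
By symmetry, the required fraction is at least $0.954\cdot0.99/2>0.47$. ∎

For $0\le j\le m$, regard the tensor $A$ as a matrix with $j$ Gaussian legs on one side and all its other legs on the other side. Let $s_j\le1$ be the operator norm of this matrix. Equivalently, $s_j$ is the maximum of $\|PA\|$ over rank-one orthogonal projections $P$ acting on those $j$ legs.

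**Lemma B.3.** *For $0\le j\le m$,*
$$s_j\le\exp\Big(-\frac{(1-\omega(F))\,j(m-j)}{96\,m^2}\Big).$$

*Proof.* For any unit tensor $B$, let $\omega(B)$ be its largest squared inner product with a product of unit vectors. For a set $S$ of legs, let $\rho_S$ be the partial trace of $BB^\top$ onto $S$. Let $\mathcal T(B)$ be the average of $\operatorname{tr}\rho_S^2$ over all sets $S$. Equivalently, $\mathcal T(B)$ is the squared norm of $B\otimes B$ after each leg has been symmetrized with its copy. We first show that
$$\mathcal T(B)\le\tfrac12(1+\omega(B)). \tag{19}$$

With one leg, both sides equal one. Otherwise, take a singular value decomposition $B=\sum_i\sqrt{\mu_i}\,e_i\otimes B_i$ at the first leg. Symmetrizing that leg in $B\otimes B$ gives the orthogonal terms $\mu_i(e_i\otimes e_i)\otimes(B_i\otimes B_i)$. It also gives terms with $i\ne i'$, orthogonal to these in the first pair of legs, of total squared norm $(1-\sum_i\mu_i^2)/2$. By induction on the number of legs,
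$$\mathcal T(B)\le\sum_i\mu_i^2\,\frac{1+\omega(B_i)}2+\frac{1-\sum_i\mu_i^2}{2}.$$
Since $\mu_i\omega(B_i)\le\omega(B)$ and $\sum_i\mu_i=1$, this proves (19).

Now let $1\le j\le m-1$, $k=\min(j,m-j)$ and $\gamma=1-s_j^2$. Choose unit tensors $b$ and $c$, with $b$ on $j$ Gaussian legs, such that $\langle A,b\otimes c\rangle=s_j$.

For $i\le k$, let $\Sigma$ exchange $i$ legs of $b$ with $i$ Gaussian legs of $c$. This orthogonal map fixes $A$. Hence
$$1-2\gamma\le\langle b\otimes c,\Sigma(b\otimes c)\rangle=\operatorname{tr}(\rho^b\rho^c),$$
where $\rho^b$ and $\rho^c$ are the partial traces of $bb^\top$ and $cc^\top$ onto the exchanged legs. So $\rho^b$ has an eigenvalue of at least $1-2\gamma$. The corresponding rank-one projection $P$ satisfies
$$\|(1-P)A\|\le\|(1-P)(b\otimes c)\|+\|A-s_j\,b\otimes c\|\le\sqrt{2\gamma}+\sqrt\gamma .$$
Thus $1-s_i^2\le6\gamma$ for all $i\le k$.

Projections on disjoint sets of legs commute, and their product is a rank-one projection on the union. So $i\mapsto1-s_i^2$ is subadditive, and $1-s_i^2\le12m\gamma/k$ for all $i\le m$.

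In every bipartition of the legs of $A$, one side consists of Gaussian legs only. Therefore
$$\mathcal T(A)\ge\min_is_i^4\ge1-24m\gamma/k .$$
With (19), this gives $\gamma\ge(1-\omega(F))k/(48m)$. The lemma follows from $s_j\le e^{-\gamma/2}$ and $k\ge j(m-j)/m$. ∎

**Lemma B.4.** *For every even $p$ and every $F\in\mathcal C_m$, we have $\mathbb E\|F\|^p\le M_p$. Moreover, for each $\varepsilon_0>0$ there is $p_0$, independent of $m$, such that $\mathbb E\|F\|^p\le M_p/4$ whenever $p\ge p_0$ is even and $\omega(F)\le1-\varepsilon_0^2$.*

*Proof.* Take $p$ vertices, each carrying a copy of $A$, and join their $\mathcal H$-legs in fixed pairs. A diagram $D$ is a perfect matching of the Gaussian legs with no edge inside a vertex. Let $\operatorname{val}(D)$ be the resulting contraction. The diagram formula [16] states that
$$\mathbb E\|F\|^p=(m!)^{-p/2}\sum_D\operatorname{val}(D).$$
For $F=h(Z)$, every value is one. Hence $\mathbb E\|F\|^p/M_p$ is the average of $\operatorname{val}(D)$ over all diagrams.

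Order the vertices in any way, and let $r_x$ be the number of Gaussian edges from vertex $x$ to earlier vertices. Perform the contraction in this order. At $x$, the tensor $A$ acts as an operator from its backward legs to its forward legs, and this operator has norm $s_{r_x}$ or $s_{m-r_x}$. By Lemma B.3,
$$|\operatorname{val}(D)|\le\exp\Big(-\frac{1-\omega(F)}{96\,m^2}\sum_xr_x(m-r_x)\Big)\le1. \tag{20}$$
This proves the first assertion.

Let $m\ge2$. Among the ordered pairs of distinct Gaussian legs at $x$, let $d_x$ be the fraction that lead to two different vertices. Under a uniformly random ordering, $r_x(m-r_x)$ has mean $m(m-1)d_x/6\ge m^2d_x/12$. So if $\sum_xd_x\ge p/2$, some ordering in (20) gives
$$|\operatorname{val}(D)|\le\exp(-\varepsilon_0^2p/2304).$$

We now show that most diagrams satisfy $\sum_xd_x\ge p/2$. Fix two legs $\ell_1,\ell_2$ at $x$. Suppose that $D$ matches them to legs $a_1,a_2$ of the same vertex $x'$. There are at least $m(p-4)$ oriented edges $(b,c)$ that avoid both $x$ and $x'$. For each of them, replacing the edges $\ell_2a_2$ and $bc$ by $\ell_2b$ and $a_2c$ gives another diagram.

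Any diagram arises from at most $m$ such switches, because $\ell_1$ determines $x'$ and the choice of $a_2$ determines the rest. So at most a fraction $1/(p-4)$ of diagrams send $\ell_1$ and $\ell_2$ to the same vertex. By Markov's inequality, at most a fraction $2/(p-4)$ of diagrams have $\sum_xd_x<p/2$. Thus, for even $p\ge6$,
$$\frac{\mathbb E\|F\|^p}{M_p}\le\frac2{p-4}+\exp\Big(-\frac{\varepsilon_0^2\,p}{2304}\Big),$$
which is at most $1/4$ for large $p$.

Finally, let $m=1$. Then $\|F\|$ is a $\sqrt{\omega(F)}$-Lipschitz function of $\mathbf Z$, with median at most $\sqrt2$. The Gaussian isoperimetric inequality [23] gives $\|F\|_{L^p}\le\sqrt2+\sqrt{\omega(F)}\,\|Z\|_{L^p}$. Since $\|Z\|_{L^p}\to\infty$, the ratio $\mathbb E\|F\|^p/M_p$ tends to zero uniformly over $\omega(F)\le1-\varepsilon_0^2$. ∎
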